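# Entanglement and the Order of Conditioning: a Determinantal Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport bounds for domain adaptation split the distance between two joint distributions into a marginal distance and an *entanglement* term, an average distance between conditionals. The split depends on which variable is coupled first. We ask how much it loses when this order is chosen well. For Gaussian domains on $\mathbb R^d$, a fixed order can lose an unbounded factor. We construct a random order of the coordinates, from the source covariance alone, with the following property. For every target, the root-mean-square entanglement of each coordinate is $O(\log d)$ times the joint Wasserstein distance. The full decomposition therefore loses $O(\sqrt d\log d)$, and we show that $\sqrt d$ is unavoidable. The bounds involve no condition number and allow shifts of any size. The main tool is a decorrelation inequality for an explicit increasing coupling of determinantal measures.

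## 1 Introduction

A model trained on one distribution is often used on another, and its change in risk can be bounded by a Wasserstein distance between the two joint distributions. Koç et al. (2025) decompose this distance by a chain rule: couple one variable optimally, then couple the conditionals of the other. They call the cost of the second step entanglement. Coupling predictions first gives their *label entanglement*, and coupling labels first gives their *prediction entanglement*.

This chain rule is only an inequality. Koç et al. show that it is an equality for Gaussians with proportional covariances. In general, a large entanglement has two possible causes: the domains may be far apart, or the variables may have been coupled in a poor order.

In this paper, we ask whether the second cause can always be removed. *Is there an order in which the chain rule can be reversed?* For Gaussian domains the answer is yes, and we determine the loss up to one logarithm. For a scalar prediction and a scalar label, one of the two orders is within a factor $\sqrt2$ of the joint distance. For vectors both can fail, and the coordinates have to be interleaved. The worst-case loss of the best order then lies between $\sqrt d$ and $C\sqrt d\log d$. Finding a good order requires no target data.

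## 2 Related Work

Iterating the chain rule gives the Knothe–Rosenblatt coupling. It is a limit of optimal couplings for increasingly anisotropic costs (Carlier et al., 2010), and its cost defines a metric (Beiglböck et al., 2023). Between Gaussians, this cost and the adapted Wasserstein distance have closed forms in terms of Cholesky factors (Gunasingam and Wong, 2024). In these works the order is given.

The closest quantitative results are perturbation bounds for the triangular factor of a QR factorization. In a fixed order they grow with the condition number (Stewart, 1977; Sun, 1991). With standard greedy pivoting, Chang et al. (1997) obtain a first-order bound of order $2^d$, which is essentially attained for that rule. Our order gives $\sqrt d\log d$ in root mean square, for perturbations of any size.

Determinantal sampling is a standard way to select one good subset of coordinates (Deshpande et al., 2006; Dereziński et al., 2020). Such subsets can be nested, by stochastic domination (Lyons, 2003; Borcea et al., 2009). Shah and Urschel (2026), whom we cite from memory, show that every matrix has a row order with polynomial growth in Gaussian elimination. We do not claim the idea of obtaining a pivot order from nested samples.

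Our argument needs control of the transitions between the nested sets, which domination does not provide. We construct the transitions by randomizing the induction of Feder and Mihail (1992), in the manner of a localization scheme (Chen and Eldan, 2022). We analyze them with a function that is concave along all possible martingale increments, following the method of Burkholder (1984). To our knowledge, the resulting inequality (5) is new.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $C$ denotes absolute constants, and $d\ge2$. An order $\sigma$ of $[d]$ has initial segments $S_k=\{\sigma_1,\dots,\sigma_k\}$. A subscript $k$ on a function of sets means its value at $S_k$. We write $S+i$ for $S\cup\{i\}$, always with $i\notin S$.

## 3 Entanglement Along an Order

**Optimal Transport.** For the squared Euclidean cost, Lemma 3.2 of Koç et al. (2025) reads
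$$W_2^2(p,q)\le W_2^2(p_{\rm x},q_{\rm x})+\mathbb E_{(x,x')\sim\gamma_{\rm x}^\star}W_2^2\big(p(\cdot\mid x),q(\cdot\mid x')\big),\tag{1}$$
where $\gamma^\star_{\rm x}$ is an optimal coupling of the marginals. We apply it one coordinate at a time.

### 3.1 Definitions and Assumptions

**Definition 3.1.** Given an order $\sigma$, generate $X\sim p$ and $X'\sim q$ as follows. At step $k$, optimally couple the conditional laws of coordinate $i=\sigma_k$ given $X_{S_{k-1}}$ and $X'_{S_{k-1}}$. The *entanglement of coordinate $i$* and the *chain bound* are defined by
$$\mathcal E_i(\sigma)^2=\mathbb E\,W_2^2\big(p_i(\cdot\mid X_{S_{k-1}}),q_i(\cdot\mid X'_{S_{k-1}})\big)=\mathbb E(X_i-X_i')^2,\qquad \mathcal C_\sigma^2=\sum_i\mathcal E_i(\sigma)^2.$$

The term of the first coordinate is a marginal distance, and $W_2(p,q)\le\mathcal C_\sigma$ for every $\sigma$.

**Assumption 3.1 (Gaussian Domains).** The source is $p=\mathcal N(m,\Sigma)$ and the target is $q=\mathcal N(m',\Sigma')$, with $\Sigma,\Sigma'$ positive definite. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$.

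### 3.2 Reversing the Chain Rule

We begin with two coordinates, where the two orders correspond to label and prediction entanglement.

**Lemma 3.1.** Suppose Assumption 3.1 holds with $d=2$. Then $\min_\sigma\mathcal C_\sigma\le\sqrt2\,W_2(p,q)$.

*Proof Sketch.* Start with the coordinate whose source and target standard deviations have the larger product, and compare closed forms. ∎

Our main result covers every dimension.

**Theorem 3.1.** For every positive definite $\Sigma$ there is a random order $\sigma$, whose law depends only on $\Sigma$, with the following property. For all $m,m',\Sigma'$ as in Assumption 3.1 and every unit vector $x$,
$$\mathbb E_\sigma\,\mathbb E\langle x,X-X'\rangle^2\le C(\log d)^2\,W_2^2(p,q).$$
In particular, $\mathbb E_\sigma\,\mathcal E_i(\sigma)^2\le C(\log d)^2W_2^2(p,q)$ for each $i$. Moreover:

1. Every order in the support satisfies $\mathcal C_\sigma\le Cd^{11/2}W_2(p,q)$ for all Gaussian targets simultaneously.
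2. Given the eigenvalues of $\Sigma$, the order can be sampled with $O(d^5\log(d\lambda_1/\lambda_d))$ expected operations in real arithmetic.

**Corollary 3.1.** With the supremum taken over $p\ne q$ satisfying Assumption 3.1,
$$\sqrt d\ \le\ \sup_{p,q}\ \min_\sigma\frac{\mathcal C_\sigma}{W_2(p,q)}\ \le\ C\sqrt d\,\log d .$$
For $d=2$ the supremum equals $\sqrt2$.

*Proof.* Sum the bound of Theorem 3.1 over the coordinates, or use Lemma 3.1 when $d=2$. The lower bound is Example 2 in Section 5. ∎

The adapted Wasserstein distance in the order $\sigma$ lies between $W_2$ and $\mathcal C_\sigma$, and Example 2 applies to it too. The corollary therefore also holds for that distance.

## 4 Analysis of the Random Order

We now describe the steps towards Theorem 3.1. Complete proofs are in the appendix.

Let $A=\Sigma^{1/2}$, with rows $a_i$. Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in S\}$, and set
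$$Q_S=I-P_S,\qquad H_S=AQ_SA^{-1}.$$
By the Gaussian formula for $W_2$ (Olkin and Pukelsheim, 1982), there is a matrix $B=A+\Delta$ with $BB^\top=\Sigma'$ and
$$W_2^2(p,q)=|m-m'|^2+\|\Delta\|_F^2.$$

Apply Gram–Schmidt to the rows of $A$ and of $B$ in the order $\sigma$, obtaining orthonormal bases $(v_k)$ and $(v'_k)$. The vectors $l_k=Av_k$ and $l'_k=Bv'_k$ vanish on $S_{k-1}$ and are positive at $\sigma_k$, so they are the Cholesky columns. The coupling of Definition 3.1 is therefore $X=m+\sum_k\zeta_kl_k$, $X'=m'+\sum_k\zeta_kl'_k$, with shared independent standard normals $\zeta_k$. Hence
$$\mathbb E\langle x,X-X'\rangle^2=\langle x,m-m'\rangle^2+\sum_k\langle x,l'_k-l_k\rangle^2.\tag{2}$$

For a unit vector $x$ and any $d\times d$ matrix $\Delta$, define
$$f(S)=|Q_SAx|^2,\qquad g(S)=\|P_SA^{-1}\Delta\|_F^2,\qquad h(S)=|\Delta^\top H_S^\top x|^2 .$$
The function $f$ is decreasing: it is the source variance of $\langle x,X\rangle$ given $X_S$. The function $g$ is increasing: it is the squared Mahalanobis size of the shift on $S$. The function $h$ measures the shift that remains after regression on $X_S$.

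### 4.1 Determinantal Sampling

For $t>0$ let $\pi_t(S)\propto t^{|S|}\det\Sigma_{S,S}$, with expectation $\mathbb E_t$.

**Lemma 4.1.** For every unit vector $x$ and every matrix $\Delta$,
$$\mathbb E_tf\le 1/t,\qquad \mathbb E_tg\le t\|\Delta\|_F^2,\qquad \mathbb E_t[h+fg]\le2\|\Delta\|_F^2.\tag{3}$$

Thus $f$ and $g$ are seldom large together at a given time. A nested family of samples could still pass briefly through such sets, and one bad step is enough to spoil an order. The next theorem controls these passages.

**Theorem 4.1.** There is an increasing Markov process $S(t)\sim\pi_t$ that starts from $\emptyset$ and adds elements $\sigma_1,\dots,\sigma_d$ at times $T_1<\dots<T_d$. There are numbers $0\le J_t(S,i)\le\min\{\pi_t(S),\pi_t(S+i)\}$ such that, for every measurable $\chi\ge0$,
$$\mathbb E\sum_k\chi(T_k,S_{k-1},\sigma_k)=\int_0^\infty\sum_{S,i}J_t(S,i)\,\chi(t,S,i)\,\frac{dt}t.\tag{4}$$
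For all $u,w\in\mathbb R^d$ they satisfy
$$\sum_{S,i}J_t(S,i)\,|Q_Su|^2\big(|P_{S+i}w|^2-|P_Sw|^2\big)\le4\,\mathbb E_t|Q_Su|^2\ \mathbb E_t|P_Sw|^2.\tag{5}$$

*Proof Sketch.* We reveal a sample of $\pi_t$ in an adaptive random order, chosen so that all covariances with $|S|$ shrink by a common factor in expectation. The last unrevealed coordinate defines a transition. Inequality (5) comes from a quadratic supermartingale of this procedure. ∎

Take $u=Ax$ and let $w$ range over the columns of $A^{-1}\Delta$. Then (3)–(5) give
$$\mathbb E\sum_{k:\,s<T_k\le t}f_{k-1}(g_k-g_{k-1})\le4\log(t/s)\,\|\Delta\|_F^2.\tag{6}$$
The right side does not depend on how many steps fall in the interval.

### 4.2 Effect of the Shift

The next lemma is deterministic. It bounds the cost of a run of steps by the quantities in (3) and (6).

**Lemma 4.2.** Let $A+\Delta$ be invertible and $0\le j<k\le d$. Let $F\ge f_j$ be positive, let $n\ge1$ be an integer, and put $\varepsilon=2^{-n}F$. Then
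$$\sum_{j<i\le k}\langle x,l'_i-l_i\rangle^2\le3h_j+300n\Big(f_jg_j+\sum_{j<i\le k,\ f_{i-1}>\varepsilon}f_{i-1}(g_i-g_{i-1})\Big)+48\,\varepsilon\min\{1,g_k\}.$$

*Proof Sketch.* Group the steps by the dyadic size of $f$, and perturb Gram–Schmidt once per group. ∎

### 4.3 Separation of Scales

Applying (6) to the whole time axis would bring back the condition number. We avoid this by showing that each part of the shift matters only for a short time. Put $D=400d^5$ and
$$\psi_t(S)=t\|AQ_S\|_F^2+t^{-1}\|P_SA^{-1}\|_F^2+\|H_S\|_F^2.$$

**Definition 4.1.** The event $\mathcal G$ holds if, for every $k$, we have $D^{-1}\le T_k\lambda_k\le D$, $\psi_{T_k}(S_{k-1})\le D$ and $\psi_{T_k}(S_k)\le D$. The order in Theorem 3.1 is the order of Theorem 4.1 conditioned on $\mathcal G$.

**Lemma 4.3.** $\mathbb P(\mathcal G)\ge1/2$.

Let $\delta=\|\Delta\|_F>0$ and $t_r=D^{-4-r}\delta^{-2}$ for integers $r\ge0$. Let $\Pi_r$ be the spectral projection of $\Sigma$ onto the eigenvalues with $D^{-5}\le\lambda t_r\le D^4$. Define the linear map
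$$\dot l_k[\Delta]=H_{k-1}\Delta v_k+AQ_k\Delta^\top A^{-1}v_k.$$

**Lemma 4.4.** On $\mathcal G$, if $r\ge1$ and $t_r<T_k\le t_{r-1}$, then
$$\big|l'_k-l_k-\dot l_k[\Delta\Pi_r]\big|\le22D^{-1/2}\delta.$$

*Proof Sketch of Theorem 3.1.* By Lemma 4.4, the window $(t_r,t_{r-1}]$ is affected only by $\Delta\Pi_r$, up to a negligible error. By Lemma 4.2, (3) and (6), it costs at most $C(\log d)^2\|\Delta\Pi_r\|_F^2$. These costs are summable. One more application of Lemma 4.2 covers all steps after $t_0$. ∎

## 5 Examples

**Example 1: both entanglements can be large for close domains.** Let $(\hat y_1,y_1)$ and $(\hat y_2,y_2)$ be independent centered Gaussian pairs of predictions and labels. In both domains, let their standard deviations be $(\eta,1)$ and $(1,\eta)$. Each pair has correlation $1/2$ in the source and $-1/2$ in the target.

By (8) below, a pair contributes $1$ to the squared chain bound if its small coordinate comes first, and $\eta^2$ otherwise. So the right side of (1) equals $1+\eta^2$ whether we start with the predictions or with the labels. The interleaved order $(y_1,\hat y_2,\hat y_1,y_2)$ gives $2\eta^2$.

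**Example 2: the factor $\sqrt d$ is necessary.** Let $u=(1,\dots,1)/\sqrt d$ and $m=m'$, and take
$$\Sigma=I-(1-\eta^2)uu^\top,\qquad\Sigma'=I-(1-4\eta^2)uu^\top.$$
These matrices commute, and $W_2=\eta$. As $\eta\to0$, the conditional variance of any coordinate given all the others is $1/(\Sigma^{-1})_{ii}\sim d\eta^2$ in the source and is asymptotic to $4d\eta^2$ in the target. In every order, the last coordinate therefore has entanglement at least $(1-o(1))\sqrt d\,\eta$.

**Example 3: log-concavity cannot replace Assumption 3.1.** Let $p=\mathcal N(0,I_2)$ and $q=(1+n^{-3}\varphi)p$, where
$$\varphi=\sin(nx_1)\sin x_2+\sin x_1\sin(nx_2).$$
The Hessian of $\log(1+n^{-3}\varphi)$ is $O(1/n)$, so $q$ is strongly log-concave for large $n$. Both marginals of $q$ are standard normal, and
$$\mathbb E_q[x_2\mid x_1]=n^{-3}\big(e^{-1/2}\sin(nx_1)+ne^{-n^2/2}\sin x_1\big).$$
By symmetry, both orders have $\mathcal C_\sigma\ge n^{-3}/C$ for large $n$.

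On the other hand, $W_2(p,q)\le2\|q-p\|_{\dot H^{-1}(p)}$ (Peyre, 2018). The square of this norm weights Hermite components of degree $j$ by $1/j$. Each summand of $\varphi$ therefore has squared norm at most $\sum_je^{-n^2}n^{2j}/(j+1)!\le n^{-2}$. Hence $W_2\le4n^{-4}$, and the loss is unbounded in both orders.

## 6 Conclusion

For Gaussian domains, entanglement that far exceeds the joint distance is caused by the order of conditioning. An order drawn from the source alone removes it, up to a factor $\sqrt d\log d$ in total and $\log d$ per coordinate. We have not determined whether the logarithm is needed. The worst-case loss is exactly $\sqrt d$ when $d=2$, and this may hold in every dimension. Our results concern continuous variables and the quadratic cost, and do not cover discrete labels.

# Appendix

## A Conditioning and Orthogonalization Properties

Fix $t$. A *state* is a pair of disjoint sets $(U,V)$. Its law is $\pi_t$ conditioned on $U\subseteq S\subseteq U\cup V$. Write $1_i$ for the indicator of $i\in S$. Under the law of a state, define
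$$K=\mathbb EP_S,\qquad N=\operatorname{Cov}(P_S,|S|),\qquad\rho_i=\mathbb E1_i.$$
*Revealing* $i\in V$ means sampling $1_i$, removing $i$ from $V$, and adding it to $U$ if $1_i=1$. A superscript $+$ refers to the resulting state.

**Lemma A.1.** In the state $(\emptyset,[d])$ we have $K=t\Sigma(I+t\Sigma)^{-1}$. In every state $N=K-K^2$, and for each $i\in V$ there is a vector $y_i$ with
$$0<\operatorname{Cov}(1_i,|S|)=|y_i|^2\le\rho_i(1-\rho_i).$$
Revealing $i$ gives $K^+-K=\xi y_iy_i^\top$ and $N^+-N=y_iz^\top+zy_i^\top$, for some scalar $\xi$ and vector $z$.

*Proof.* Put $r_i=\sqrt t\,Q_Ua_i$ for $i\in V$. These vectors are linearly independent. The set $T=S\setminus U$ has probability proportional to $\det(\langle r_i,r_j\rangle)_{i,j\in T}$, and $P_S-P_U$ projects onto the span of $(r_i)_{i\in T}$.

Let $\Gamma=\sum_{i\in V}r_ir_i^\top$. For symmetric $G$,
$$\sum_{T\subseteq V}\det(r_i^\top Gr_j)_{i,j\in T}=\det(I+G\Gamma).$$
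The logarithmic derivative at $G=I$ gives $K=P_U+\Gamma(I+\Gamma)^{-1}$, a known formula (Dereziński et al., 2020).

Replacing $r_i$ by $e^{s/2}r_i$ tilts the law by $e^{s1_i}$ and leaves the projections unchanged. Differentiate at $s=0$ and write $y_i=(I+\Gamma)^{-1}r_i\ne0$. This gives
$$\operatorname{Cov}(P_S,1_i)=y_iy_i^\top,\qquad\rho_i=\langle r_i,y_i\rangle.$$
Summing the first identity over $i$ gives $N=\Gamma(I+\Gamma)^{-2}=K-K^2$. Taking its trace gives $\operatorname{Cov}(|S|,1_i)=|y_i|^2$. Also
$$\rho_i=y_i^\top(I+\Gamma)y_i\ge|y_i|^2+\rho_i^2.$$

Regression on the binary variable $1_i$ gives $K^+=K+\xi y_iy_i^\top$ with $\xi=(1_i-\rho_i)/(\rho_i(1-\rho_i))$. Expanding $K^+-(K^+)^2$ gives the last claim, with $z=\frac12(\xi-\xi^2|y_i|^2)y_i-\xi Ky_i$. ∎

**Lemma A.2.** Let $B=A+\Delta$ be invertible, $O_k=[v_1\cdots v_k]$ and $O'_k=[v'_1\cdots v'_k]$. For $j<i$,
$$l'_i-l_i=H_j\Delta v'_i+AQ_j(v'_i-v_i).\tag{7}$$
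Moreover, $\|O'_k-O_k\|\le4\min\{1,\sqrt{g_k}\}$. If $g_k\le1/4$, then
$$|l'_k-l_k-\dot l_k[\Delta]|\le4\|H_{k-1}\|\|\Delta\|\sqrt{g_k}+14\|AQ_{k-1}\|g_k.$$

*Proof.* If $y$ vanishes on $S_j$, then $A^{-1}y$ is orthogonal to the rows of $A$ indexed by $S_j$, so $H_jy=y$. Thus $l'_i=H_jBv'_i=AQ_jv'_i+H_j\Delta v'_i$. Since $l_i=AQ_jv_i$, this proves (7).

Write $[a_{\sigma_1}\cdots a_{\sigma_k}]=O_kR$, with $R$ upper triangular with positive diagonal. The corresponding matrix for $B$ is $(O_k+Z)R$, where $Z=\Delta^\top A^{-1}O_k$ and $\|Z\|_F^2=g_k$. Hence $O'_k$ is the orthonormal factor of $O_k+Z$. The second claim is trivial when $g_k>1/4$, so assume $g_k\le1/4$.

Factor $O_k+sZ=O(s)R(s)$ for $s\in[0,1]$. Then $\|R(s)^{-1}\|\le2$, and
$$Y:=ZR(s)^{-1}=\dot O+O\dot R(s)R(s)^{-1}.$$
The components of $\dot O$ and $Y$ orthogonal to the range of $O$ agree. The antisymmetric matrix $O^\top\dot O$ agrees with $O^\top Y$ strictly below the diagonal. So $\|\dot O\|_F\le\sqrt2\|Y\|_F\le4\sqrt{g_k}$, and integration gives the second claim.

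For the third, use (7) with $i=k$ and $j=k-1$. Replacing $v'_k$ by $v_k$ in its first term produces the first error term. For its second term, we have
$$Q_{k-1}(v'_k-v_k)=Q_kv'_k-\tfrac12|v'_k-v_k|^2v_k,$$
and the last vector has norm at most $8g_k$. Write $v'_k=(O_k+Z)c$, so that $|c|\le2$. With $e_k$ the last standard basis vector of $\mathbb R^k$,
$$|c-e_k|\le|v'_k-v_k|+|Zc|\le6\sqrt{g_k}.$$
Therefore $Q_kv'_k=Q_kZc$ is within $6g_k$ of $Q_kZe_k=Q_k\Delta^\top A^{-1}v_k$. Applying $AQ_{k-1}$ completes the proof. ∎

## B Proofs

### B.1 Proof of Lemma 3.1

Let $s_i,s'_i$ be the standard deviations. Write the correlations as $\cos\theta$ and $\cos\theta'$, with $\theta,\theta'\in(0,\pi)$. Put $w_i=s_is'_i$, $\alpha=\theta-\theta'$ and $b=|m-m'|^2+\sum_i(s_i-s'_i)^2$. The Cholesky factors give
$$\mathcal C^2_{(1,2)}=b+2w_2(1-\cos\alpha),\qquad\mathcal C^2_{(2,1)}=b+2w_1(1-\cos\alpha).\tag{8}$$

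The distance $W_2$ is obtained by aligning the two factors with an orthogonal matrix. The best rotation gives inner product $|w_1+w_2e^{\mathrm i\alpha}|$. The best reflection gives $|w_1+w_2e^{\mathrm i(\theta+\theta')}|$, which is smaller. Thus
$$W_2^2=b+2\big(w_1+w_2-|w_1+w_2e^{\mathrm i\alpha}|\big)\ge b+\frac{2w_1w_2(1-\cos\alpha)}{w_1+w_2}\ge b+\min\{w_1,w_2\}(1-\cos\alpha).$$
Comparison with (8) proves the lemma. ∎

### B.2 Proof of Lemma 4.1

The first two bounds follow from $\mathbb E_tP_S=t\Sigma(I+t\Sigma)^{-1}$. For the third, consider the polynomial
$$\Lambda(K)=\big(u^\top(I-K)u\big)\big(w^\top Kw\big)+\big(u^\top(I-K)w\big)^2.$$
Its quadratic part vanishes on symmetric matrices of rank one. Reveal all coordinates in turn. By Lemma A.1, $K$ is a martingale with rank-one increments, and it ends at $P_S$. Hence $\mathbb E_t\Lambda(P_S)=\Lambda(\mathbb E_tP_S)$.

For $u=Ax$ and $w=A^{-1}y$, the right side is at most
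$$|y|^2+\big(x^\top(I+t\Sigma)^{-1}y\big)^2\le2|y|^2.$$
Summing $\Lambda(P_S)$ over the columns $y$ of $\Delta$ gives $fg+h$. ∎

### B.3 Proof of Theorem 4.1

**The revealing procedure.** Fix $t$. Start from the state $(\emptyset,[d])$ with weight $\beta=1$. While $|V|\ge2$, set
$$\omega_i=\frac{\rho_i(1-\rho_i)}{|y_i|^2}\ge1,\qquad\Omega=\sum_{i\in V}\omega_i\ge2.$$
Choose $i\in V$ with probability $\omega_i/\Omega$, reveal it, and put $\beta^+=\beta\,\Omega/(\Omega-1)$.

For any function $\phi$ of $S$, the law of total covariance gives
$$\operatorname{Cov}(\phi,|S|)=\mathbb E\operatorname{Cov}(\phi,|S|\mid1_i)+\operatorname{Cov}(\phi,1_i)/\omega_i.$$
Average over $i$ with the probabilities $\omega_i/\Omega$, and use $\sum_{i\in V}\operatorname{Cov}(\phi,1_i)=\operatorname{Cov}(\phi,|S|)$. This yields
$$\mathbb E\operatorname{Cov}^+(\phi,|S|)=(1-1/\Omega)\operatorname{Cov}(\phi,|S|).\tag{9}$$
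So $\beta\operatorname{Cov}(\phi,|S|)$ is a martingale.

**The process.** The procedure ends in some state $(S,\{i\})$. There $i$ is included with probability $\rho=\pi_t(S+i)/(\pi_t(S)+\pi_t(S+i))$. Define
$$J_t(S,i)=\rho(1-\rho)\,\mathbb E\big[\beta\,;\ \text{the final state is }(S,\{i\})\big].$$
The martingale property gives
$$t\frac{d}{dt}\mathbb E_t\phi=\operatorname{Cov}_t(\phi,|S|)=\sum_{S,i}J_t(S,i)\big(\phi(S+i)-\phi(S)\big).\tag{10}$$

A given sequence of revealed coordinates $j$ ending in $(S,\{i\})$ has probability $(\pi_t(S)+\pi_t(S+i))\prod\omega_j/\Omega$, with each factor evaluated in its own state. Hence
$$J_t(S,i)=\pi_t(S)\,\rho\,a_t(S,i),\qquad a_t(S,i)=\sum_{\text{orders of }[d]\setminus\{i\}}\ \prod\frac{\omega_j}{\Omega-1}.\tag{11}$$
At every step $\sum_{j\in V\setminus\{i\}}\omega_j\le\Omega-1$, so $a_t\le1$. Since $\pi_t(S)\rho=\pi_t(S+i)(1-\rho)$, the stated bound on $J_t$ follows.

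Let the process jump from $S$ to $S+i$ at rate $J_t(S,i)/(t\pi_t(S))$. These rates are continuous for $t>0$ and at most $\rho/t\le\Sigma_{ii}$. By (10), $\pi_t$ solves the forward equation with initial value $\delta_\emptyset$, so $S(t)\sim\pi_t$. All $T_k$ are finite because $\pi_t([d])\to1$. Equation (4) is the compensation formula for the jumps.

**The inequality.** Along the revealing procedure, the pair $(K,M)$ with $M=\beta N$ is a martingale. Define
$$\Phi(K,M)=\big(u^\top(I-K+M)u\big)\big(w^\top(K+M)w\big)-(u^\top Mw)^2,$$
and let $\Psi$ be its homogeneous quadratic part. Write $y_u=\langle y,u\rangle$, and similarly for other pairs of vectors. Direct expansion gives
$$\begin{aligned}\Psi(\xi yy^\top,\,yz^\top+zy^\top)&=(2y_uz_u-\xi y_u^2)(\xi y_w^2+2y_wz_w)-(y_uz_w+y_wz_u)^2\\&=-(\xi y_uy_w+y_uz_w-y_wz_u)^2\le0.\end{aligned}$$

Condition on the procedure so far, and let $\Xi=(K^+-K,\ \beta^+(N^+-N))$. By Lemma A.1 and the last display, $\Psi(\Xi)\le0$. By (9), $\mathbb E\Xi=(0,-\beta^+N/\Omega)$. Since $N\succeq0$, Cauchy–Schwarz gives $\Psi(\mathbb E\Xi)\ge0$. The increment of $(K,M)$ is $\Xi-\mathbb E\Xi$, so
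$$\mathbb E\Phi^+-\Phi=\mathbb E\Psi(\Xi)-\Psi(\mathbb E\Xi)\le0.$$
Thus $\Phi$ is a supermartingale.

Initially $M=K-K^2$ is dominated by both $K$ and $I-K$. So the initial value of $\Phi$ is at most the right side of (5).

In a final state, write $P_{S+i}-P_S=vv^\top$. Then $K=P_S+\rho vv^\top$ and $M=\beta\rho(1-\rho)vv^\top$. The terms of $\Phi$ that are quadratic in $M$ cancel, and the term without $M$ is nonnegative. Therefore
$$\Phi\ge\beta\rho(1-\rho)\Big[(|Q_Su|^2-\rho v_u^2)v_w^2+v_u^2(|P_Sw|^2+\rho v_w^2)\Big]\ge\beta\rho(1-\rho)\,|Q_Su|^2v_w^2.$$
The expectation of the last expression is the left side of (5). ∎

### B.4 Proof of Lemma 4.2

For $1\le b\le n$, let block $b$ consist of the $i\in(j,k]$ with $2^{-b}F<f_{i-1}\le2^{1-b}F$. A last block contains those with $f_{i-1}\le\varepsilon$. Since $f$ decreases, the blocks are consecutive intervals $(j_b,k_b]$. Sums over $b$ below run over the nonempty blocks with $b\le n$.

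For $i$ in block $b$, including the last block, (7) gives
$$\langle x,l'_i-l_i\rangle=\langle\Delta^\top H_{j_b}^\top x,\,v'_i\rangle+\langle Q_{j_b}Ax,\,v'_i-v_i\rangle.$$
By Lemma A.2, the second terms have Euclidean norm at most $4\sqrt{f_{j_b}\min\{1,g_{k_b}\}}$ over that block.

Across block $b$, the vector $\Delta^\top H^\top x$ changes by $-\Delta^\top A^{-1}P_{k_b}Q_{j_b}Ax$, which has norm at most $\sqrt{f_{j_b}g_{k_b}}$. Write each $\Delta^\top H_{j_b}^\top x$ as $\Delta^\top H_j^\top x$ plus the earlier changes. Since the $v'_i$ are orthonormal, Minkowski's inequality gives
$$\Big(\sum_{j<i\le k}\langle x,l'_i-l_i\rangle^2\Big)^{1/2}\le\sqrt{h_j}+5\sum_b\sqrt{f_{j_b}g_{k_b}}+4\sqrt{\varepsilon\min\{1,g_k\}}.$$

Summing a geometric series shows that $\sum_{b:\,k_b\ge i}f_{j_b}\le4f_{i-1}$. This sum is empty when $f_{i-1}\le\varepsilon$. Expanding $g_{k_b}$ into increments now gives
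$$\sum_bf_{j_b}g_{k_b}\le4f_jg_j+4\sum_{j<i\le k,\ f_{i-1}>\varepsilon}f_{i-1}(g_i-g_{i-1}).$$
Square the Minkowski bound and apply Cauchy–Schwarz to the at most $n$ blocks. ∎

### B.5 Proof of Lemma 4.3

The generating function of $|S(t)|$ is $\prod_j(1+zt\lambda_j)/(1+t\lambda_j)$. So $|S(t)|$ is distributed as a sum of independent Bernoulli variables with means $t\lambda_j/(1+t\lambda_j)$. A sum of at least $k$ needs a success with $j\ge k$, and a sum below $k$ needs a failure with $j\le k$. Hence
$$\mathbb P(T_k\le t)\le d\,t\lambda_k,\qquad\mathbb P(T_k>t)\le d/(t\lambda_k).$$
Put $D_0=10d^2$. With probability at least $4/5$, every $T_k$ lies in $[1/(D_0\lambda_k),D_0/\lambda_k]$.

The union $\mathcal T$ of these intervals has measure at most $2d\log D_0$ under $dt/t$. Lemma 4.1, with $\Delta=I$ and $x$ ranging over a basis, gives $\mathbb E_t\psi_t\le2d+2d^2\le4d^2$. By (4) and the bound on $J_t$,
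$$\mathbb E\sum_{k:\,T_k\in\mathcal T}\big(\psi_{T_k}(S_{k-1})+\psi_{T_k}(S_k)\big)\le2d\log D_0\cdot2d\cdot4d^2\le64d^5.$$
By Markov's inequality, this sum exceeds $D$ with probability less than $1/5$. ∎

### B.6 Proof of Lemma 4.4

On $\mathcal G$, for $j\in\{k-1,k\}$,
$$\|AQ_j\|^2\le D/T_k,\qquad\|P_jA^{-1}\|^2\le DT_k,\qquad\|H_j\|^2\le D.\tag{12}$$
As $T_k\le t_0$, we get $g_k\le DT_k\delta^2\le D^{-3}$. Lemma A.2 then gives
$$|l'_k-l_k-\dot l_k[\Delta]|\le18D^{3/2}T_k^{1/2}\delta^2\le18D^{-1/2}\delta.$$

Write $I-\Pi_r=\Pi^{\rm hi}+\Pi^{\rm lo}$, according to whether the eigenvalue is above or below the range of $\Pi_r$. These eigenvalues satisfy $\lambda T_k>D^4$ and $\lambda T_k<D^{-4}$, respectively. By (12) and the symmetry of $A$,
$$\|Q_{k-1}\Pi^{\rm hi}\|\le\|Q_{k-1}A\|\|A^{-1}\Pi^{\rm hi}\|\le D^{-3/2},\qquad\|P_k\Pi^{\rm lo}\|\le\|P_kA^{-1}\|\|A\Pi^{\rm lo}\|\le D^{-3/2}.$$
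Since $v_k=Q_{k-1}v_k=P_kv_k$, it follows that $|(I-\Pi_r)v_k|\le2D^{-3/2}$. Also,
$$\|AQ_k\Pi^{\rm hi}\|\le\|AQ_k\|\|Q_{k-1}\Pi^{\rm hi}\|\le D^{-1}T_k^{-1/2},\qquad\|AQ_k\Pi^{\rm lo}\|=\|H_kA\Pi^{\rm lo}\|\le D^{-3/2}T_k^{-1/2}.$$
Finally $|A^{-1}v_k|\le(DT_k)^{1/2}$. So each of the two terms of $\dot l_k[\Delta(I-\Pi_r)]$ has norm at most $2D^{-1/2}\delta$. ∎

### B.7 Proof of Theorem 3.1

If $\delta=0$, the bounds follow from (2), so assume $\delta>0$. By (2) and Lemma 4.3, the main claim reduces to
$$\mathbb E\Big[1_{\mathcal G}\sum_k\langle x,l'_k-l_k\rangle^2\Big]\le C(\log D)^2\delta^2\tag{13}$$
for the unconditioned process. Put $n=\lceil5\log_2D\rceil$. By (12), $f_{i-1}\le D/T_i$ on $\mathcal G$ for every $i$.

**Steps after $t_0$.** Suppose there are such steps, and let $S_j=S(t_0)$. On $\mathcal G$, apply Lemma 4.2 with $k=d$ and $F=D/t_0=D^5\delta^2$. Then $\delta^2/2<\varepsilon\le\delta^2$, and $f_{i-1}>\varepsilon$ forces $T_i<D/\varepsilon<2D^5t_0$. The cost of these steps is therefore at most
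$$300n\Big((h+fg)(S(t_0))+\sum_{t_0<T_i\le2D^5t_0}f_{i-1}(g_i-g_{i-1})\Big)+48\delta^2.$$
This quantity is nonnegative, so we may drop the indicator of $\mathcal G$. By (3) and (6), its expectation is at most $C(\log D)^2\delta^2$.

**Steps in $(t_r,t_{r-1}]$.** Let $\Delta_r=\Delta\Pi_r$, a deterministic matrix, and define $g^r,h^r$ using $\Delta_r$. Apply Lemma 4.2 to $\eta\Delta_r$, divide by $\eta^2$, and let $\eta\to0$. By Lemma A.2, the resulting inequality has $\dot l_i[\Delta_r]$ in place of $l'_i-l_i$, and $g^r_k$ in place of $\min\{1,g_k\}$.

Suppose the window contains the steps $j<i\le k$, so that $S_j=S(t_r)$. On $\mathcal G$ we may take $F=D/t_r$. By (12), $g^r_k\le D^2t_r\|\Delta_r\|_F^2$, so $\varepsilon g^r_k\le\|\Delta_r\|_F^2$. Hence
$$\sum_{j<i\le k}\langle x,\dot l_i[\Delta_r]\rangle^2\le300n\Big((h^r+fg^r)(S(t_r))+\sum_{t_r<T_i\le t_{r-1}}f_{i-1}(g^r_i-g^r_{i-1})\Big)+48\|\Delta_r\|_F^2.$$
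By (3) and (6), the right side has expectation at most $C(\log D)^2\|\Delta_r\|_F^2$.

Each eigenvalue belongs to at most ten of the $\Pi_r$, so $\sum_r\|\Delta_r\|_F^2\le10\delta^2$. The squared errors from Lemma 4.4 sum to at most $484d\delta^2/D\le\delta^2$. This proves (13).

**All targets at once.** On $\mathcal G$, equations (7) and (12) and Lemma A.2 give, for every $k$ and every target,
$$|l'_k-l_k|\le\sqrt D\,\delta+4\sqrt{D/T_k}\sqrt{DT_k}\,\delta\le5D\delta.$$
Thus $\mathcal C_\sigma\le5D\sqrt d\,W_2(p,q)$.

**Sampling.** On $\mathcal G$, all jumps lie between $t_-=1/(D\lambda_1)$ and $t_+=D/\lambda_d$. Start from $\emptyset$ at time $t_-$, and give each coordinate a Poisson clock of intensity $dt/t$. When the clock of $i\notin S$ rings, run the following test from the state $(\emptyset,[d])$.

1. While $|V|\ge2$, choose $j\in V\setminus\{i\}$ with probability $\omega_j/(\Omega-1)$, and reject with the remaining probability. Remove $j$ from $V$, and add it to $U$ if $j\in S$.
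2. If there was no rejection, add $i$ to $S$ with probability $\rho_i$.

By (11), this produces the jump rates of Theorem 4.1. Stop at $t_+$, and restart unless the order is complete and $\mathcal G$ holds. By the Markov property, the output has the law of Definition 4.1. By Lemma 4.3, at most two attempts are needed on average. Each attempt has $d\log(D^2\lambda_1/\lambda_d)$ expected rings, and each test takes $O(d^4)$ operations using the formulas in the proof of Lemma A.1. ∎
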